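# Sketching Intersection Profiles under Adaptive Queries: The Exponent 3/2 and Three Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

The *intersection profile* of a distribution $D$ on $2^{[n]}$ maps a set $S$ to $\Pr_{T\sim D}[T\cap S\neq\varnothing]$. For small constant error, sketching it takes $\Theta(n^2)$ bits if every query must be answered, and $\tilde O(n)$ bits if polynomially many queries are fixed in advance. We ask how many bits are needed when the queries are chosen after seeing earlier answers.

Suppose that between $n$ and $\mathrm{poly}(n)$ queries arrive in $r$ rounds. For every $\delta>0$ and every small enough constant error, we show the following. (i) For $r\le n^{1/2-\delta}$, the complexity is $\Theta(rn\log n)$, so it is optimal to store a fresh sketch for each round. (ii) For $r\ge\sqrt n$, it lies between $\Omega(n^{3/2-\delta})$ and $\tilde O(n^{3/2})$. We also obtain the trade-off for any number of queries.

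The lower bounds are unconditional and hold for arbitrary sketches, even if the decoder has unlimited time and memory. Up to logarithmic factors, the same bounds hold for vertex neighborhoods, coverage functions, and Random Utility Models.

## 1 Introduction

A sketch replaces a large object by a short string from which queries can be answered approximately. How short the string can be depends on how the queries are chosen. A user who runs a greedy algorithm or a local search on top of a sketch asks only a tiny fraction of the possible queries, but chooses each one in the light of earlier answers.

This work studies the cost of such interaction for the intersection profile $F_D(S)=\Pr_{T\sim D}[T\cap S\ne\varnothing]$. Chierichetti et al. [CGK+26] use this object to derive $\Omega(n^2)$ lower bounds for three sketching problems, building on the itemset frequency bounds of Liberty et al. [LMTU16]. They observe that a short list of test sets fixed in advance cannot prove a quadratic bound, because a few samples from $D$ answer the whole list. Their own test sets are therefore tailored to the instance.

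Against a randomized sketch, tailoring the queries to the instance does not help, since the samples are still independent of the queries. The user must also learn something about the sketch from its answers. This raises the following question.

> *How large must a sketch be if the test sets have to be found by interacting with it?*

### 1.1 Adaptive Queries to Intersection Profiles

Suppose that an adversary who knows $D$ asks $q$ queries in $r$ rounds, and let

$$s=s(n,q)=\min\{\sqrt q,\ \sqrt n\log q,\ n\}.$$

We prove that for every $\delta\in(0,1)$, and every constant error below a threshold $2^{-O(1/\delta)}$, the optimal bit complexity $\kappa$ satisfies

$$\Omega\big(n\cdot\min\{r\log q,\ s^{1-\delta}\}\big)\ \le\ \kappa\ \le\ n\cdot\min\{O(r\log q),\ \tilde O(s)\}.$$

The upper bound follows directly from known results in adaptive data analysis. Our contribution is the lower bound. The main regimes are as follows.

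| Queries | Rounds | Lower bound | Upper bound |
|---|---|---|---|
| $n\le q\le \mathrm{poly}(n)$ | $r\le n^{1/2-\delta}$ | $\Omega(rn\log n)$ | $O(rn\log n)$ |
| $n\le q\le \mathrm{poly}(n)$ | $r\ge\sqrt n$ | $\Omega(n^{3/2-\delta})$ | $\tilde O(n^{3/2})$ |
| $q=2^{n^\gamma}$, $0<\gamma\le 1/2$ | $r\ge\sqrt n$ | $\Omega(n^{3/2+\gamma-\delta})$ | $\tilde O(n^{3/2+\gamma})$ |

Thus each round costs as much as a new non-adaptive sketch until there are about $\sqrt n$ rounds. Further rounds are essentially free.

There are two obstacles to proving the lower bound. First, the encoder sees all of $D$, so an attack cannot rely on identifying the points of a sample. Second, the decoder sees the queries and can learn about $D$ from them. Existing attacks prevent such learning by encrypting the queries, but our queries are only monotone disjunctions.

We encrypt with parities of constantly many items, which a constant number of intersection queries can evaluate. Such an encryption leaks. We bound the benefit that the decoder can draw from each support set by a linear function of the information stored about that set. This linearity makes the first row of the table tight.

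### 1.2 Applications

The trade-off transfers to all three problems of [CGK+26].

(i) *Vertex neighborhoods.* The bounds hold for estimating neighborhood sizes in $n$-vertex graphs. For polynomially many adaptive queries, the adjacency matrix is far from optimal, but near-linear sketches are impossible.

(ii) *Coverage functions.* The lower bound holds for additive error, and the upper bound holds even for multiplicative error.

(iii) *Random Utility Models (RUMs).* The bounds hold for estimating winning distributions in the $\ell_\infty$-norm on adaptively chosen slates. The lower bound uses only the winning probabilities of one item.

## 2 Related Work

**Adaptive data analysis.** Dwork et al. [DFH+15] and Bassily et al. [BNS+16] answer adaptive statistical queries from few samples. Hardt and Ullman [HU14] and Steinke and Ullman [SU15] prove sample lower bounds, reaching $\Omega(\min\{\sqrt q,\sqrt{\log|\mathcal X|}\})$ on a domain $\mathcal X$. Lyu and Talwar [LT25] obtain the additional $\log q$ factor for mechanisms that are also accurate on their sample. These lower bounds concern mechanisms that do not know the distribution, and do not apply to sketches. Conversely, since a sample takes $n$ bits, our result implies a sample lower bound of $\Omega(\min\{r\log q,s^{1-\delta}\})$ for monotone disjunctions.

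**Space lower bounds.** The closest results are those of Kaplan et al. [KMNS21] and Dinur et al. [DSWZ23]. The former use the bounded storage model to separate adaptive from oblivious streaming, for a problem designed to simulate adaptive data analysis. The latter show that a summary of a known distribution must be as long as $\Omega(\sqrt q)$ samples, assuming one-way functions and an efficient mechanism. Both use general statistical queries, which can perform decryption. Our bound needs no assumption, uses only intersection queries, and accounts for the number of rounds.

**Attacks on structured sketches.** Adaptive attacks are known for linear sketches [HW13, CS26] and for composable cardinality sketches [CNS+24]; see [WZ26] for a survey. There the responder sees only a sketch of each query. Here it sees the query itself, and the sketch has no prescribed form.

**Relationship to fingerprinting codes.** The outline of our attack, which scores rows and removes those with high scores, comes from interactive fingerprinting codes [Tar03, HU14, SU15]. The $\log q$ factor comes from composing with a reconstruction attack [DN03], as in [BUV14]. Parities of a few random positions are classical pads in the bounded storage model [Mau92]. The new step is the analysis of scores under leaky pads in Lemmas 12 and 13.

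## 3 Background: Adaptive Sketches and Intersection Profiles

Logarithms are in base 2, and $q\ge2$. Asymptotic notation treats $\varepsilon$ and $\delta$ as constants, and $\tilde O(x)$ means $x\cdot\mathrm{polylog}(nx)$.

**Definition 1 (Adaptive Sketch).** Let $\mathcal F$ be a class of real functions on a set of queries. A sketch of *bit complexity* $\kappa$ consists of an encoder and a decoder that share a random string $\omega$. The encoder maps $f\in\mathcal F$ to $\phi(f,\omega)\in\{0,1\}^\kappa$.

An adversary, who knows $f$ but sees neither $\omega$ nor $\phi(f,\omega)$, submits at most $r$ batches containing at most $q$ queries in total. Each batch may depend on earlier answers. The decoder answers it as an arbitrary function of $\phi(f,\omega)$, $\omega$, and all batches so far.

The sketch is *$\varepsilon$-additive and $(q,r)$-adaptive* if, for every $f$ and every adversary, with probability at least $2/3$ all answers are within $\varepsilon$ of the true values. Multiplicative sketches are defined analogously.

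Only the bits passed from the encoder to the decoder are counted. The decoder's time and working memory are free.

**Definition 2 (Intersection Profile).** For a distribution $D$ on $2^{[n]}$, let $F_D(S)=\Pr_{T\sim D}[T\cap S\neq\varnothing]$. We write $\mathcal F_n$ for the class of these functions.

For the upper bounds we use the following result. Its second bound is obtained from private multiplicative weights [HR10].

**Theorem 3 (Table 1 of [BNS+16], paraphrased).** *Fix $\varepsilon>0$ and a finite set $\mathcal X$. There is a stateful mechanism that receives $\tilde O(\min\{\sqrt q,\sqrt{\log|\mathcal X|}\log q\})$ independent samples from any distribution on $\mathcal X$ and, with probability at least $2/3$, estimates the probabilities of $q$ adaptively chosen events, each to within $\varepsilon$.*

**Corollary 4.** *Let $\mathcal H$ be a family of events in $\mathcal X$. Their probabilities have an $\varepsilon$-additive $(q,r)$-adaptive sketch consisting of*

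$$\min\Big\{O(r\log q),\ \tilde O(\sqrt q),\ \tilde O\big(\sqrt{\log|\mathcal X|}\log q\big),\ O(\log|\mathcal H|)\Big\}$$

*samples. In particular, $n\cdot\min\{O(r\log q),\tilde O(s)\}$ bits suffice for $\mathcal F_n$.*

*Proof.* For the first bound, answer each round from $O(\log q)$ fresh samples, and apply Hoeffding's inequality with a union bound over the queries. For the last, take a union bound over $\mathcal H$. The other two are Theorem 3. For $\mathcal F_n$ we have $|\mathcal X|=|\mathcal H|=2^n$. ∎

## 4 A Lower Bound for Adaptive Sketches of $\mathcal F_n$

In this section we prove our main result.

**Theorem 5.** *For every $\delta\in(0,1)$ there is $\varepsilon_\delta=2^{-O(1/\delta)}$ such that, for all $q\ge2$ and $r\ge1$, every $\varepsilon_\delta$-additive $(q,r)$-adaptive sketch for $\mathcal F_n$ has bit complexity*

$$\Omega\big(n\cdot\min\{r\log q,\ s^{1-\delta}\}\big).$$

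*This holds even for distributions that are uniform on $N$ sets, for some $N\le n$ depending only on $n,q,r,\delta$.*

The main step is the following explicit bound.

**Theorem 6.** *Let $k\ge8$ be even, let $r\ge80$, and let $B,g,w$ be positive integers. Put $R=rB$, $h=\lfloor\sqrt R/720\rfloor$ and $N=2gh$. Suppose that*

$$h\ge1,\qquad w\ge48R^{1+2/k},\qquad 2w+N\le n.$$

*Then every $2^{-k-7}$-additive $(2^{g+k+1}R,\,r)$-adaptive sketch for the profiles of uniform distributions on $N$ subsets of $[n]$ has bit complexity*

$$\kappa\ge10^{-6}\,gw\cdot\min\{r,\ R^{1/2-2/k}\}.$$

*Proof that Theorem 5 follows from Theorem 6.* Let $k$ be the least even integer with $k\ge\max\{8,6/\delta\}$, and let $\varepsilon_\delta=2^{-k-7}$. Take $n$ large. We may assume $q\le2^n$, since the claimed bound does not increase beyond that point.

We may also assume that $q$ and $r$ are at least a large constant $C=C(k)$. If $q<C$, answer each query with the median of a fresh group of $O(1)$ independent copies of the sketch. This gives a $(C,C)$-adaptive sketch with $O(\kappa)$ bits. If $q\ge C>r$, do the same for each round to obtain a $(q,C)$-adaptive sketch. In both cases, the bound for the new sketch implies the claimed bound.

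Now set

$$w=\lfloor n/4\rfloor,\qquad g=\Big\lceil\frac{\log q}{500k}\Big\rceil,\qquad t=\Big\lfloor\min\Big\{q^{1/2-1/k},\ \frac{n^{1/2-1/k}}{20},\ \frac ng\Big\}\Big\rfloor.$$

Then $t\ge2000$. Use $r'=\min\{r,t\}$ rounds and $B=\lfloor t^2/r'\rfloor$, so that $t^2/2\le R\le t^2$. The hypotheses of Theorem 6 hold because $h\ge1$, $48R^{1+2/k}\le48n/400\le w$, and $N\le n/360$. The number of queries is at most $2^{k+2}q^{1/(500k)}q^{1-2/k}\le q$. Hence

$$\kappa=\Omega\big(n\cdot\min\{gr,\ gt^{1-4/k}\}\big).$$

Finally, $g=\Omega(\log q)$ and $gt=\Omega(s^{1-2/k})$. Therefore $gt^{1-4/k}\ge(gt)^{1-4/k}=\Omega(s^{1-6/k})$. ∎

We turn to Theorem 6. As in [CGK+26], the hard distribution is given by the rows of a random matrix. High-degree items carry the entries, and low-degree items identify the rows.

The adversary repeatedly hides one biased coin in each of many rows and asks for the average of the coins. An accurate answer must correlate with the coins, and the *score* of a row records its share of that correlation. Rows with high scores are retired between rounds. Accuracy forces the total score to be large. On the other hand, if the sketch holds little information about a row, then that row is rarely retired and its expected score is small.

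### Proof of Theorem 6

**The instance.** Let $M\in\{\pm1\}^{N\times w}$ be uniform, with rows $M_1,\dots,M_N$. Use $2w$ items named $(t,\pm1)$ for $t\in[w]$, and $N$ further items named $v\in[N]$. Let $D$ be uniform on the sets

$$T_v=\{(t,M_{v,t}):t\in[w]\}\cup\{v\},\qquad v\in[N].$$

Write $\varepsilon=2^{-k-7}$ and $Z=(\phi(F_D,\omega),\omega)$. For a *seed* $K=(t_1,\dots,t_k)\in[w]^k$, let $\chi_K(x)=x_{t_1}\cdots x_{t_k}$. We begin with three tools.

**Lemma 7.** *For each seed $K$ and each $y\in\{-1,0,1\}^N$, there are $2^{k+1}$ queries, depending only on $(K,y)$, whose $\varepsilon$-accurate answers give an estimate of $\frac1N\sum_v y_v\chi_K(M_v)$ to within $2^{k+1}\varepsilon$.*

*Proof.* For $z\in\{\pm1\}^k$ and $\eta\in\{\pm1\}$, let

$$S_{z,\eta}=\{(t_1,-z_1),\dots,(t_k,-z_k)\}\cup\{v:y_v\ne\eta\}.$$

The set $T_v$ misses $S_{z,\eta}$ exactly when $y_v=\eta$ and $(M_{v,t_1},\dots,M_{v,t_k})=z$. The required quantity therefore equals $\sum_{z,\eta}\eta z_1\cdots z_k\,(1-F_D(S_{z,\eta}))$. ∎

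The next identity underlies the standard fingerprinting lemma; see, e.g., [BSU17].

**Lemma 8.** *Let $\rho$ be uniform on $[-1,1]$. Given $\rho$, let $c_1,\dots,c_d$ be independent signs of mean $\rho$. For every $f:\{\pm1\}^d\to\mathbb R$,*

$$\mathbb E\Big[f(c)\sum_i(c_i-\rho)\Big]=2\,\mathbb E[\rho f(c)].$$

*Proof.* Let $G(\rho)=\mathbb E[f(c)\mid\rho]$. Differentiating $\prod_i(1+\rho c_i)/2$ gives $(1-\rho^2)G'(\rho)=\mathbb E[f(c)\sum_i(c_i-\rho)\mid\rho]$. Integrate by parts over $[-1,1]$. ∎

For a random $X\in\{\pm1\}^w$ and side information $V$, define the random variable

$$\iota(X\mid V)=\log\big(2^wP(X\mid V)\big),$$

where $P(\cdot\mid V)$ is the conditional law of $X$. The third tool compares parities of $X$ with uniform signs.

**Lemma 9.** *Let $K=(K_1,\dots,K_L)$ be independent uniform seeds, independent of $(X,V)$, where $L\le w/8$. Let $p=(\chi_{K_j}(X))_{j\le L}$, and let $U\in\{\pm1\}^L$ be uniform and independent of everything else. For every event $\mathcal E$ and every $\Delta\ge0$,*

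$$\Pr\big[(V,K,p)\in\mathcal E,\ \iota(X\mid V)\le\Delta\big]\le2\exp\Big(\frac L2\Big(\frac{12\Delta}{w}\Big)^{k/2}\Big)\sqrt{\Pr[(V,K,U)\in\mathcal E]}.$$

*Proof.* Fix $V$. Let $f(x)=2^wP(x\mid V)$ if this number is at most $2^\Delta$, and let $f(x)=0$ otherwise. Let $x,x'$ be independent and uniform in $\{\pm1\}^w$, so that $\mathbb E f(x)\le1$. Given $K$, the law of $p$ restricted to the event $\iota(X\mid V)\le\Delta$ has density

$$\Lambda_K(p)=\mathbb E_x\Big[f(x)\prod_j\big(1+p_j\chi_{K_j}(x)\big)\Big]$$

relative to the uniform law. Put $\theta=\langle x,x'\rangle/w$. Since $\mathbb E_{K_j}[\chi_{K_j}(x)\chi_{K_j}(x')]=\theta^k$, we have

$$\mathbb E_{K,U}\big[\Lambda_K(U)^2\big]=\mathbb E_{x,x'}\big[f(x)f(x')(1+\theta^k)^L\big].$$

Let $\gamma=12\Delta/w$. Pairs with $\theta^2\le\gamma$ contribute at most $\exp(L\gamma^{k/2})$. For the other pairs,

$$(1+\theta^k)^L\le e^{w\theta^2/8}\le e^{-3\Delta/2}\,e^{w\theta^2/4}.$$

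The variable $\sqrt w\,\theta$ is a normalized sum of independent uniform signs, so $\mathbb E e^{w\theta^2/4}\le\sqrt2$. These pairs thus contribute at most $4^\Delta e^{-3\Delta/2}\sqrt2\le\sqrt2$. The second moment is therefore at most $4\exp(L\gamma^{k/2})$. The lemma follows from the Cauchy–Schwarz inequality over $(V,K,U)$. ∎

**The adversary.** Choose a uniform permutation $\pi$ of $[N]$, independently of $(M,Z)$. Only half of the rows are used: *slot* $i\in[gh]$ holds the row $X_i=M_{\pi(i)}$. Partition the slots into fixed groups $I_1,\dots,I_g$ of size $h$. Initially all slots are *active*, with score $0$. Let $\tau=8\sqrt R$.

Each round consists of $B$ *steps*, whose queries are submitted in one batch. Step $j$ proceeds as follows.

1. Draw a uniform seed $K_j$ and a uniform $\rho_j\in[-1,1]^g$. For each $\ell$ and each $i\in I_\ell$, independently draw a sign $c_{j,i}$ of mean $\rho_{j,\ell}$. We call $c_{j,i}$ the *coin* and $\chi_{K_j}(X_i)$ the *pad* of slot $i$.
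2. For each $e\in\{\pm1\}^g$, ask the queries of Lemma 7 with seed $K_j$. Use the weight $y_{\pi(i)}=e_\ell\, c_{j,i}\,\chi_{K_j}(X_i)$ for each active $i\in I_\ell$, and weight zero for all other rows.
3. Define $u_{j,\ell}=\frac1h\sum_{i\in I_\ell\text{ active}}c_{j,i}$. Doubling the estimate of Lemma 7 gives an estimate $A_e$ of $\langle e,u_j\rangle/g$. Choose $a_j\in[-1,1]^g$ minimizing $\max_e|A_e-\langle e,a_j\rangle/g|$, breaking ties by a fixed rule.
4. Add $a_{j,\ell}(c_{j,i}-\rho_{j,\ell})$ to the score of each active $i\in I_\ell$.

At the end of each round, every slot with score above $\tau$ is permanently *retired*. The adversary asks $2^{g+k+1}R$ queries in total.

If the answers in step $j$ are $\varepsilon$-accurate, each $A_e$ has error at most $2^{k+2}\varepsilon=1/32$. In that case,

$$\|a_j-u_j\|_1=\max_e\langle e,a_j-u_j\rangle\le g/16.\tag{1}$$

**The score of one slot.** Draw all the adversary's randomness in advance. Fix a slot $i$, and let $V$ consist of $Z$, $\pi$, the rows in all *other slots*, all biases $\rho_j$, and all coins, including those of slot $i$. The seeds are independent of $(X_i,V)$. Moreover, all queries, answers, and scores are functions of $V$, the seeds, and the pads of slot $i$.

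Write $\iota=\iota(X_i\mid V)$ and $J=\kappa/(gh)+1$. The next lemma is the reason for leaving half of the rows unused.

**Lemma 10.** $\mathbb E[\max\{\iota,0\}]\le J$.

*Proof.* For $t\in[N]$, let $H_t=H(M_{\pi(t)}\mid Z,\pi,M_{\pi(1)},\dots,M_{\pi(t-1)})$. Conditioning reduces entropy and $\pi$ is uniform, so $H_{t+1}\le H_t$. Also $\sum_tH_t=H(M\mid Z)\ge Nw-\kappa$.

The $2gh$ numbers $w-H_t$ are thus nonnegative and nondecreasing, with sum at most $\kappa$. Hence $w-H_{gh}\le\kappa/(gh)$. The biases and coins are independent of $(M,Z,\pi)$, so by symmetry $\mathbb E\iota=w-H_{gh}$. Finally, $\mathbb E\max\{-\iota,0\}\le\max_{0<z\le1}z\log(1/z)<1$. ∎

Let $\xi_b$ be the change in the score of slot $i$ during round $b$. Note that $|\xi_b|\le2B$. We first consider what happens with perfect pads.

**Lemma 11.** *(a) If all pads of slot $i$ are replaced by fresh uniform signs, then the slot is retired with probability at most $e^{-32}$. (b) If its pads are replaced in round $b$ only, then $\Pr[\xi_b>\lambda]\le e^{-\lambda^2/(2B)}$ for all $\lambda>0$.*

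*Proof.* In the affected steps, the products of the slot's coins and pads are uniform and independent of all the coins. Condition on these products, and on all randomness other than the slot's coins and pads in those steps. The slot's coins in those steps remain independent, with their original means.

These coins influence the queries only through the retirement of the slot, which takes effect in a later round. In the affected steps, the score increments are therefore martingale differences, each lying in a predictable interval of length at most 2. The maximal Azuma–Hoeffding inequality gives $e^{-\tau^2/(2R)}=e^{-32}$ in (a), and the stated bound in (b). ∎

We now return to the actual pads.

**Lemma 12.** *If $J\le wR^{-2/k}/156$, then slot $i$ is retired with probability at most $1/12$.*

*Proof.* Let $\Delta=wR^{-2/k}/12$. By Lemma 10 and Markov's inequality, $\Pr[\iota>\Delta]\le1/13$. Apply Lemma 9 to all $R$ pads, together with Lemma 11(a). The slot is retired with probability at most $1/13+2e^{1/2}e^{-16}<1/12$. ∎

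A slot can overshoot the threshold by as much as $2B$ in its last active round. The following lemma charges this overshoot to information in the sketch.

**Lemma 13.** *Let $\sigma_i^*$ be the largest score that slot $i$ has at the end of a round. Then*

$$\mathbb E\sigma_i^*\le18\sqrt R+96BJ/w.$$

*Proof.* An active slot starts each round with score at most $\tau$. Hence $\sigma_i^*\le\tau+\max\{0,\xi_1,\dots,\xi_r\}$, and

$$\mathbb E\sigma_i^*\le2\tau+\int_\tau^{2B}\Pr\big[\max_b\xi_b>\lambda\big]\,d\lambda,\tag{2}$$

where the integral is omitted if $\tau\ge2B$.

Let $V_b$ consist of $V$, the seeds of the rounds before $b$, and the slot's pads in those rounds. Put $\iota_b=\iota(X_i\mid V_b)$. By Bayes' rule, $\iota_b-\iota$ is minus the logarithm of the conditional probability of those pads, given $V$ and their seeds. It is nondecreasing in $b$. There are at most $2^R$ pad sequences, so

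$$\Pr\big[\max_b\iota_b>\iota+2R\big]\le2^R\cdot2^{-2R}=2^{-R}.\tag{3}$$

Fix $\lambda\in[\tau,2B]$ and set $\Delta=\frac w{12}\big(\frac\lambda{2B}\big)^{4/k}$. Since $\lambda/(2B)\ge R^{-1/2}$, we have $\Delta\ge wR^{-2/k}/12\ge4R$. Apply Lemma 9 to the $B$ pads of round $b$, with side information $V_b$. By Lemma 11(b),

$$\Pr[\xi_b>\lambda,\ \iota_b\le\Delta]\le2e^{\lambda^2/(8B)}e^{-\lambda^2/(4B)}=2e^{-\lambda^2/(8B)}.$$

If $\iota\le\Delta/2$ and the event in (3) does not occur, then $\iota_b\le\Delta$ for all $b$. By Lemma 10, $\Pr[\iota>\Delta/2]\le2J/\Delta$. Using $4/k\le1/2$, we obtain

$$\Pr\big[\max_b\xi_b>\lambda\big]\le\frac{24J}{w}\Big(\frac{2B}\lambda\Big)^{1/2}+2^{-R}+2re^{-\lambda^2/(8B)}.$$

The integrals of these three terms over $[\tau,2B]$ are at most $96BJ/w$, $1$, and $8rB/\tau=\sqrt R$, respectively. Substituting in (2) proves the lemma. ∎

**The total score.** Accuracy gives a bound in the opposite direction.

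**Lemma 14.** *If $J\le wR^{-2/k}/156$, then $\sum_i\mathbb E\sigma_i^*\ge gR/20$.*

*Proof.* Let $b^*$ be the first round that contains an inaccurate answer or after which more than half of the slots are retired. If there is no such round, let $b^*=r$.

All answers are accurate with probability at least $2/3$. By Lemma 12 and Markov's inequality, more than half of the slots are eventually retired with probability at most $1/6$. Thus $\Pr[b^*=r]\ge1/2$, and $\mathbb Eb^*\ge r/2$.

Condition on $M,Z,\pi$ and the rounds before $b$. These determine whether $b^*\ge b$; suppose that it is so. Consider a step $j$ of round $b$. Once the other randomness of the round is fixed, $a_{j,\ell}$ depends on $\rho_{j,\ell}$ only through the coins $c_{j,i}$ of the active slots in $I_\ell$. By Lemma 8, the expected total score added in this step is

$$2\,\mathbb E\langle\rho_j,a_j\rangle\ge2\,\mathbb E\langle\rho_j,u_j\rangle-2\,\mathbb E\|a_j-u_j\|_1.$$

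At least $gh/2$ slots are active and $\mathbb E\rho_{j,\ell}^2=1/3$, so $\mathbb E\langle\rho_j,u_j\rangle\ge g/6$. By (1), $\|a_j-u_j\|_1\le g/16$ if the round is accurate, and this distance is always at most $2g$.

At most one of the rounds $1,\dots,b^*$ is inaccurate. Summing over steps, the expected total score after round $b^*$ is at least

$$2Bg\Big(\Big(\frac16-\frac1{16}\Big)\mathbb Eb^*-2\Big)\ge2Bg\Big(\frac r{20}-2\Big)\ge\frac{gR}{20},$$

where we used $r\ge80$. That total is at most $\sum_i\sigma_i^*$. ∎

**Completing the proof.** If $J\le wR^{-2/k}/156$, then Lemmas 13 and 14 and $h\le\sqrt R/720$ give

$$\frac R{20}\le18h\sqrt R+\frac{96hBJ}{w}\le\frac R{40}+\frac{96hBJ}{w},$$

and hence $hJ\ge wr/3840$. Whether or not that condition on $J$ holds, we conclude that

$$\frac\kappa g+h=hJ\ge w\cdot\min\Big\{\frac r{3840},\ \frac{hR^{-2/k}}{156}\Big\}.$$

The right side is at least $2h$, because $w\ge48R^{1+2/k}$, $r\ge80$ and $R\ge720^2$. Thus $\kappa/g$ is at least half of the right side. Theorem 6 follows from $h\ge\sqrt R/1440$. ∎

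## 5 Application: Sketching Vertex Neighborhoods

In this section and the next two, write

$$\mathsf{LB}=n\cdot\min\{r\log q,s^{1-\delta}\},\qquad\mathsf{UB}=n\cdot\min\{r\log q,s\}.$$

The lower bounds use the reductions of [CGK+26]. These translate queries one at a time, so they preserve $q$ and $r$.

For a graph $G$, let $\Gamma_G(S)$ be the set of vertices with a neighbor in $S$.

**Theorem 15.** *Every $(\varepsilon_\delta n/4)$-additive $(q,r)$-adaptive sketch of $|\Gamma_G(\cdot)|$ for $n$-vertex graphs has $\Omega(\mathsf{LB})$ bits. For every constant $\varepsilon\in(0,1)$, there is an $\varepsilon$-multiplicative one with $\tilde O(\mathsf{UB})$ bits.*

*Proof.* Take a distribution from Theorem 5, uniform on $N$ subsets of $\lfloor n/2\rfloor$ items. Put the items on one side of a bipartite graph and $m=\lceil n/2\rceil$ vertices on the other. For each support set, join $\lfloor m/N\rfloor$ new vertices of the second side to its items. Leave the remaining vertices isolated.

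For every set $S$ of items, $|\Gamma_G(S)|=N\lfloor m/N\rfloor F_D(S)$, and $N\lfloor m/N\rfloor\ge m/2\ge n/4$. Theorem 5 gives the lower bound. The upper bound is the case $m=n$ of Theorem 17 below. ∎

Since the queries lie on one side of a bipartite graph, the lower bound also holds for the outer neighborhood $\Gamma_G(S)\setminus S$.

## 6 Application: Sketches for Coverage Functions

Let $\mathcal C_{n,m}$ be the class of functions $f(A)=\frac1m|\bigcup_{i\in A}S_i|$, where $S_1,\dots,S_n\subseteq[m]$.

### 6.1 Additive Error

**Theorem 16.** *For $m\ge n$, every $(\varepsilon_\delta/2)$-additive $(q,r)$-adaptive sketch for $\mathcal C_{n,m}$ has $\Omega(\mathsf{LB})$ bits.*

*Proof.* Take a distribution from Theorem 5. Assign a separate block of $\lfloor m/N\rfloor$ elements to each support set, and let $S_i$ be the union of the blocks of the sets containing $i$. Then $f=\frac Nm\lfloor m/N\rfloor F_D$, and the factor is at least $1/2$. ∎

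### 6.2 Multiplicative Error

Since $f\le1$, Theorem 16 also applies to multiplicative sketches. For the upper bound we apply Corollary 4 to the classical distinct-element statistics of [FM85, Coh97].

**Theorem 17.** *For constant $\varepsilon\in(0,1)$ and $m=n^{O(1)}$, the class $\mathcal C_{n,m}$ has an $\varepsilon$-multiplicative $(q,r)$-adaptive sketch with $\tilde O(\mathsf{UB})$ bits.*

*Proof.* Give each element of $[m]$ an independent exponential label of mean 1. Let $x_i$ be the largest $d\in\{0,\dots,\lceil\log m\rceil\}$ such that $S_i$ contains an element with label at most $2^{-d}$. If there is none, let $x_i=-1$. The random vector $x$ takes $\tilde O(n)$ bits. With $\nu=mf(A)$, we have

$$p_d:=\Pr[x_i<d\text{ for all }i\in A]=\exp(-2^{-d}\nu).$$

Use Corollary 4 for the law of $x$, with error $\varepsilon/100$. For each query $A$, estimate all the $p_d$ in the same round. If some estimate $\hat p_d$ lies in $[0.1,0.4]$, return $2^d\ln(1/\hat p_d)/m$ for one such $d$. Otherwise return 0.

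If $\nu=0$, then every $p_d$ is 1 and the answer is correct. If $\nu\ge1$, then some $p_d$ lies in $(e^{-2},e^{-1}]$, so a suitable estimate exists. For the chosen $d$ we have $p_d\in[0.09,0.41]$. The relative error is therefore at most $(\varepsilon/100)/(0.09\ln(1/0.41))<\varepsilon$. We ask $O(q\log n)$ queries from a family of $2^{O(n)}$ events, which gives the stated size. ∎

## 7 Application: $\ell_\infty$-Sketching of RUMs

A RUM is a distribution on rankings of $[n]$. A query is a nonempty slate $S$, and its answer is the distribution of the highest-ranked item of $S$, called the winner.

**Theorem 18.** *Every $(q,r)$-adaptive sketch for RUMs with $\ell_\infty$-error $\varepsilon_\delta$ has $\Omega(\mathsf{LB})$ bits, even if it reports only the winning probability of item $n$. For every constant error $\varepsilon>0$, $\tilde O(\mathsf{UB})$ bits suffice.*

*Proof.* Given $D$ on $2^{[n-1]}$, draw $T\sim D$. Rank the items of $T$ first, then $n$, and then the rest. Item $n$ wins in $S\cup\{n\}$ with probability $1-F_D(S)$, so Theorem 5 gives the lower bound.

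For the upper bound, apply Corollary 4 to rankings, which take $O(n\log n)$ bits each. Use the at most $3^n$ events "the winner of $S$ lies in $A$", where $A\subseteq S$. Asking about every item of every slate gives a sketch with $\tilde O(nr\log q)$ bits.

To obtain $\tilde O(ns)$ bits, use the other three bounds of Corollary 4, which allow any number of rounds, with error $\varepsilon/4$. Build a balanced binary tree on the slate. Starting at the root, estimate the probability that the winner lies below the current node. Visit its children only if the estimate exceeds $\varepsilon/2$.

As long as the estimates are accurate, at most $4/\varepsilon$ nodes are expanded per level. A budget of $O(\log n)$ queries per slate therefore suffices. Report the estimates at the visited leaves, and report 0 for every other item, whose winning probability is at most $3\varepsilon/4$. ∎

## 8 Conclusions and Future Work

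For polynomially many queries, the size of an adaptive sketch of an intersection profile grows linearly with the number of rounds and levels off near $n^{3/2}$ bits. The same holds for vertex neighborhoods, coverage functions, and RUMs.

Our lower bound approaches the exponent $3/2$ as the constant error tends to zero. For a fixed small $\varepsilon$, it leaves a gap of $O(1/\log(1/\varepsilon))$ in the exponent. Does some fixed error already require $n^{3/2-o(1)}$ bits?

The decoder attaining $\tilde O(n^{3/2})$ bits for polynomially many queries runs in exponential time. Can a polynomial-time decoder answer $n^2$ adaptive queries from $n^{2-\Omega(1)}$ bits?
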